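\documentclass[a4paper,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}

\newcommand{\bbR}{\mathbb R}
\newcommand{\bbZ}{\mathbb Z}
\newcommand{\bbP}{\mathbb P}
\newcommand{\bbE}{\mathbb E}
\newcommand{\caB}{\mathcal B}
\newcommand{\caC}{\mathcal C}
\newcommand{\caK}{\mathcal K}
\newcommand{\caL}{\mathcal L}
\newcommand{\caW}{\mathcal W}
\newcommand{\dd}{\mathrm d}
\newcommand{\eps}{\epsilon}
\newtheorem{thm}{Theorem}
\newtheorem{lma}[thm]{Lemma}

\begin{document}

\title[Collisions from exceptional initial data]
{Collisions from exceptional initial data: a sharp threshold for
stochastic flows with Coulomb repulsion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Motivated by the DMPK equation, Butz proposed a class of $N$-particle
diffusions with symmetric Coulomb repulsion and Lipschitz, possibly degenerate
noise. He predicted that they do not collide when the ratio $\beta$ of
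repulsion to noise is at least one. We ask when collisions are excluded for all
initial data simultaneously, and prove that for $N\geq4$ the threshold is
$\beta=N-2$. For $1\leq\beta<N-2$ we construct systems in the class which almost
surely do not collide from any given initial configuration, but almost surely
collide from some random one. For $\beta>N-2$ no such system exists.
\end{abstract}

\maketitle

\section{Introduction}

The eigenvalues of Dyson's matrix-valued Brownian motion \cite{dyson} form a
system of diffusing particles with Coulomb repulsion. Whether they meet is
decided by a single pair: a small gap behaves like a Bessel process of dimension
$\beta+1$, and collisions are absent precisely for $\beta\geq1$, whatever the
number of particles \cite{rogersshi,cl97}.

The counterpart of this process for a disordered wire is the
Dorokhov--Mello--Pereyra--Kumar (DMPK) equation for the transmission eigenvalues
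$0<T_1<\dots<T_N<1$. With $\gamma_N=\beta N+2-\beta$, it reads
\begin{equation}\label{dmpk}
\begin{split}
\dd T_k={}&\Big(-T_k+\frac{2T_k}{\gamma_N}\Big(1-T_k+\frac\beta2\sum_{l\neq k}
\frac{T_k+T_l-2T_kT_l}{T_k-T_l}\Big)\Big)\dd t\\
&+2T_k\sqrt{\frac{1-T_k}{\gamma_N}}\,\dd B_k,
\end{split}
\end{equation}
where the $B_k$ are independent Brownian motions. Butz \cite[Theorem 2]{butz}
proved that for $\beta\geq1$ and any given strictly ordered initial condition in
$(0,1)^N$, there is a unique strong solution, which almost surely stays in this
region forever. In \cite[Section 2.3]{butz} he predicted that collisions are
likewise absent for
\begin{equation}\label{sde}
\dd x_k=D_k(x)\,\dd B_k+v_k(x)\,\dd t+\sum_{l\neq k}\frac{c_{kl}(x)}{x_k-x_l}\,\dd t
\end{equation}
on $\caW=\{x\in\bbR^N:x_1<\dots<x_N\}$, under the following assumptions with
$\beta=1$. The functions $D_k,v_k$ are Lipschitz on $\bbR^N$, and the $c_{kl}$
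are bounded and twice differentiable with bounded derivatives. For each
permutation $\pi$, writing $x^\pi=(x_{\pi(1)},\dots,x_{\pi(N)})$,
\begin{equation}\label{sym}
c_{\pi(k)\pi(l)}(x)=c_{kl}(x^\pi),\qquad v_{\pi(k)}(x)=v_k(x^\pi).
\end{equation}
Finally, there is $\eps_0>0$ such that for $k\neq l$
\begin{equation}\label{rep}
c_{kl}(x)+c_{lk}(x)\geq\frac\beta2\big(D_k(x)^2+D_l(x)^2\big)
\qquad\text{if }|x_k-x_l|<\eps_0.
\end{equation}
We denote this class of equations by $\caC(N,\beta)$. Dyson's model with
parameter $\beta$ satisfies (\ref{rep}) with equality.

Equations like (\ref{sde}) have since been studied in considerable generality.
Graczyk and Ma{\l}ecki \cite{gm} obtained strong non-colliding solutions when
$D_k$ depends on $x_k$ and $c_{kl}$ on $(x_k,x_l)$. Andraus, Hufnagel and
Ma{\l}ecki \cite{ahm} described the types and times of collisions, and
Ma{\l}ecki \cite{malecki} treated degenerate coefficients depending on the whole
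configuration. In these results the initial condition is fixed first, and the
exceptional null set may depend on it.

Strong solutions can be run from all initial conditions with the same noise, so
one may ask whether a single null set suffices. To formulate this, exhaust
$\caW$ by open sets $O_1\Subset O_2\Subset\dots$ and cut off the coefficients
outside $\overline{O_R}$. An equation with globally Lipschitz coefficients
generates a continuous flow of homeomorphisms, and these flows patch together to
the maximal flow $X_t(x)$, $t<\tau(x)$, of (\ref{sde})
\cite[Sections 4.5 and 4.7]{kunita}. Here $\tau(x)$ is the limit of the exit
times $\tau_R(x)$ from $O_R$. Outside one null set, $\tau$ is lower
semicontinuous, $X$ is jointly continuous, each $X_t$ is injective on
$\{\tau>t\}$, and a trajectory with $\tau(x)<\infty$ leaves every compact subset
of $\caW$. The equation is \emph{strongly complete} if
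\[
\bbP\big(\tau(x)=\infty\text{ for all }x\in\caW\big)=1.
\]
Sufficient conditions for strong completeness of general equations are given in
\cite{li,chj,ss}; see \cite{ces} for recent work. Li and Scheutzow \cite{ls}
showed that it can fail in $\bbR^2$ for bounded smooth coefficients whose
derivatives grow quickly at infinity. We know of no earlier treatment of the
question for (\ref{sde}). It turns out that the repulsion required grows with
the number of particles.

\begin{thm}\label{main}
Let $N\geq4$.
\begin{enumerate}
\item[(a)] If $1\leq\beta<N-2$, there is an equation in $\caC(N,\beta)$ with
compactly supported coefficients such that
\[
\bbP\big(\tau(x)=\infty\big)=1\quad\text{for every }x\in\caW,
\qquad\text{but}\qquad
\bbP\Big(\inf_{x\in\caW}\tau(x)=0\Big)=1.
\]
If $m\geq1$ is an integer with $m(\beta+1)<N-1$, one can take $D_k\in C^m$,
$c_{kl}\in C^{2m}$ and $v_k\in C^\infty$.
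\item[(b)] If $\beta>N-2$, every equation in $\caC(N,\beta)$ is strongly
complete.
\end{enumerate}
\end{thm}

Since the coefficients in (a) have compact support, a finite lifetime there
means a collision. Thus no fixed constant in (\ref{rep}), even combined with a
fixed finite degree of smoothness, gives strong completeness for all $N$. The
coefficients of the examples vanish on large sets, as the definition of
$\caC(N,\beta)$ allows. We do not determine the threshold for strictly positive
$c_{kl}$ or for $C^\infty$ coefficients, and we do not decide the endpoint
$\beta=N-2$.

The value $N-2$ has the following heuristic explanation. A first collision in a
compact set of initial data occurs on its boundary, where Lipschitz noise can
distinguish about $r^{-(N-1)}$ trajectories at resolution $r$. A Bessel process
of dimension $\beta+1$ comes within $r$ of zero with probability of order
$r^{\beta-1}$, which would suggest the threshold $\beta=N$. However, to make the
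trajectories independent the noise amplitude must itself decrease with $r$, and
a Lipschitz coefficient cannot wait for the moment at which a gap happens to be
small. The relevant probability is therefore that of being small at a prescribed
time, namely $r^{\beta+1}$.

The equation which motivated the class behaves better, because of a monotonicity
of the gaps that Tsai \cite{tsai} used for Dyson's model.

\begin{thm}\label{thmdmpk}
For all $N$ and $\beta\geq1$, equation (\ref{dmpk}) is strongly complete on
$\{0<T_1<\dots<T_N<1\}$.
\end{thm}

The examples are constructed in subsection \ref{secex}. From \cite{ls} we take
the idea of decorrelating nearby trajectories by oscillating coefficients and
selecting nested sets of successful ones. Here the derivatives have to stay
bounded, and all $N-1$ directions along the wall have to be used, including the
one that serves as a clock. Subsection \ref{secpos} proves Theorem
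\ref{main}(b). The reduction to a hypersurface is due to Li \cite{li}, and the
induction over cluster sizes follows C\'epa and L\'epingle \cite{cl07}. The
improvement from $N$ to $N-2$ comes from Lemmas \ref{lmaocc} and \ref{lmatwo}.
Subsection \ref{secdmpk} contains the short proof of Theorem \ref{thmdmpk}.

\section{Analysis of the flow of particle configurations}

\subsection{Exceptional initial data for $\beta<N-2$}\label{secex}

Fix $\beta\geq1$, an integer $m\geq1$ and a number $\gamma$ with
\begin{equation}\label{gamma}
\beta+1<\gamma<(N-1)/m.
\end{equation}
The noise will act in short pulses. Competing trajectories will receive their
pulses at different times, which makes them exactly independent.

Let $W,\tilde W$ be independent Brownian motions, and fix a nonnegative
$\chi\in C_c^\infty((0,1))$ with $\int\chi^2=1$. A \emph{train} of $\nu$ pulses
of width $\ell$, height $h$ and period $P\geq2\ell$, starting at $a$, is the
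function
\[
\varrho(y)=h\sum_{p=0}^{\nu-1}\chi\Big(\frac{y-a-pP}{\ell}\Big).
\]
Its \emph{size} is $r=\|\varrho\|_2=h\sqrt{\nu\ell}$. For a delay $s\geq-a$ put
$M^s(y)=\int_a^y\varrho(u)\,\dd_uW(u+s)$, and define $\tilde M^s$ in the same
way from $\tilde W$. Integration by parts defines these integrals for all $s$ at
once. Consider the pathwise equation
\begin{equation}\label{gapeq}
g(y)=g(a)+M^s(y)+\frac\beta2\int_a^y\frac{\varrho(u)^2}{g(u)}\,\dd u.
\end{equation}

\begin{lma}\label{lmapulse}
There are $K\in4\mathbb N$, $\theta\in(0,1)$ and $\Lambda<\infty$ with the
following property. For every train and every $s_0\geq-a$ there is an event of
probability at least $K^{-\gamma}$, determined by the increments of
$(W,\tilde W)$ within the intervals $s_0+a+pP+[0,2\ell]$, $0\leq p<\nu$, on
which for all $s\in[s_0,s_0+\theta\ell]$:
\begin{enumerate}
\item[(i)] $\sup_y|\tilde M^s(y)|\leq\Lambda r$;
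\item[(ii)] every positive solution of (\ref{gapeq}) with $g(a)\leq r$
satisfies, as long as it exists, $g\leq\Lambda r$, and $g\leq r/K$ after the
last pulse.
\end{enumerate}
\end{lma}

\begin{proof}
By translation and Brownian scaling we take $a=s_0=0$ and $\ell=r=1$. Let $R$
solve (\ref{gapeq}) with $s=0$ and $R(0)=1$. It is a Bessel process of dimension
$\beta+1\geq2$ run with the clock $\int_0^y\varrho^2$, whose final value is $1$.
By the Bessel transition density, the final value of $R$ is at most $1/(2K)$
with probability at least $cK^{-\beta-1}$. Fix $K$ so large that this exceeds
$2K^{-\gamma}$.

We claim that $\Delta=\sup_{0\leq s\leq\theta}\sup_y|M^s(y)-M^0(y)|$ tends to
zero in probability as $\theta\to0$, uniformly in $\nu$ and $P$. With
$I^s(t)=\int_0^t\varrho(u-s)\,\dd W(u)$,
\[
M^s(y)-M^0(y)=(I^s-I^0)(y+s)+\big(I^0(y+s)-I^0(y)\big).
\]
The first term is bounded in absolute value by
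\[
\int_0^\theta\sup_t\Big|\int_0^t\varrho'(u-s')\,\dd W(u)\Big|\dd s',
\]
which has mean at most $2\theta\|\chi'\|_2$ by Doob's inequality. The process
$I^0$ is a standard Brownian motion on $[0,1]$ run at speed at most
$\|\chi\|_\infty^2$. So the second term is bounded by the modulus of continuity
of that Brownian motion at $\theta\|\chi\|_\infty^2$. This proves the claim,
which applies equally to $\tilde M$.

We can now choose $\theta$ and $\Lambda$ so that, outside an event of
probability $K^{-\gamma}$, we have $\Delta\leq1/(4K)$, $\sup R\leq\Lambda-1$ and
(i). On an interval where $g>R$, the drift of $g-R$ is nonpositive. Since
$g(0)\leq R(0)$, this gives $g\leq R+2\Delta$, and (ii) follows. All the random
variables used depend only on the stated increments.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(a)]
\emph{The amplitude.} Let $d=N-2$, and put
\begin{gather*}
\ell_n=K^{-n(n+1)/2},\qquad h_n=K^{-n}\ell_n^m,\qquad r_n=K^{-Nn}h_n,\\
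P_n=K^{dn}\ell_{n-1},\qquad k_n=m(n+1)+N+1.
\end{gather*}
Then $\ell_{n-1}=K^n\ell_n$ and $r_{n+1}=K^{-k_n}r_n$. For $0\leq i<k_n$ let
$\nu_{n,i}=K^{-2Nn-2i}/\ell_n$. These are integers for all $n\geq n_1$, if $n_1$
is large. A train of $\nu_{n,i}$ pulses of width $\ell_n$ and height $h_n$ has
size $K^{-i}r_n$. With $\nu_n=\sum_i\nu_{n,i}$ we have
$\nu_nP_n\leq2K^{-(N+1)n}$, so
\[
a_n=-\sum_{n'\geq n}\nu_{n'}P_{n'}
\]
increases to $0$. For $0\leq j<K^{dn}$ define
\[
\varrho_{n,j}(y)=h_n\sum_{p=0}^{\nu_n-1}
\chi\Big(\frac{y-a_n-j\ell_{n-1}-pP_n}{\ell_n}\Big).
\]
This function has compact support in $(a_n,a_{n+1}-\ell_n)$. We regard it as a
succession of $k_n$ trains of sizes $r_n,r_n/K,\dots,Kr_{n+1}$.

A \emph{cell} of level $n$ is a cube $\ell_n(\iota+[0,1]^d)$ with
$\iota\in\bbZ^d$. Its \emph{core} is $\ell_n(\iota+[\frac14,\frac34]^d)$.
Enumerate the residue classes of $\iota$ modulo $K^n$ by labels
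$j_n(\iota)\in\{0,\dots,K^{dn}-1\}$. The core of a cell of level $n-1$ consists
of $(K^n/2)^d$ cells of level $n$, and their labels are distinct. Take
$\Theta\in C_c^\infty((0,1)^d)$ with $0\leq\Theta\leq1$ and $\Theta=1$ on
$[\frac18,\frac78]^d$, and set
\[
\rho(y,\xi)=\sum_{n\geq n_1}\sum_{\iota\in\bbZ^d}
\Theta(\xi/\ell_n-\iota)\,\varrho_{n,j_n(\iota)}(y),
\qquad(y,\xi)\in\bbR\times\bbR^d.
\]
The summands have disjoint supports. The $n$-th term has $C^m$ norm
$O(h_n\ell_n^{-m})=O(K^{-n})$, and its square has $C^{2m}$ norm $O(K^{-2n})$.
Hence $\rho\in C^m$ and $\rho^2\in C^{2m}$, with bounded derivatives.

\emph{The particle system.} We use the coordinates
\[
g=\frac{x_2-x_1}{\sqrt2},\qquad y=x_3-9,\qquad
\xi=\Big(\frac{x_1+x_2}{\sqrt2},\,x_4-12,\,\dots,\,x_N-3N\Big).
\]
Let $\caB$ be the box where all these coordinates lie in $(-1,1)$. Take
$\phi\in C_c^\infty(\caB)$, even in $g$ and equal to $1$ where they all lie in
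$[-\frac12,\frac12]$. With $F=\phi\,\rho(y,\xi)$, define on $\caB$
\[
D_1=D_2=F,\qquad c_{12}=c_{21}=\frac\beta2F^2,\qquad v_3=\phi,
\]
and let all other coefficients vanish. The transposition $(12)$ preserves $\caB$
and these definitions. Every other nontrivial permutation maps $\caB$ to a box
disjoint from $\caB$ and from $\caW$. We extend the coefficients to these boxes
by permuting the indices, and by zero elsewhere. Then (\ref{sym}) holds, and
(\ref{rep}) holds with equality for $\eps_0=1$. So the equation belongs to
$\caC(N,\beta)$ and has the asserted regularity. With $W=(B_2-B_1)/\sqrt2$ and
$\tilde W=(B_1+B_2)/\sqrt2$, it reads on $\caB$
\begin{equation}\label{example}
\dd g=F\,\dd W+\frac{\beta F^2}{2g}\,\dd t,\qquad\dd y=\phi\,\dd t,\qquad
\dd\xi=(F\,\dd\tilde W,0,\dots,0).
\end{equation}

A solution started outside $\operatorname{supp}\phi$ is constant. One started
inside stays there, so only the gap $g\in(0,1)$ can close. Since
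\[
\dd\log g=\frac Fg\,\dd W+\frac{(\beta-1)F^2}{2g^2}\,\dd t,
\]
the process $-\log g$ is a nonnegative local supermartingale up to $\tau(x)$. It
is therefore almost surely bounded, and $\bbP(\tau(x)=\infty)=1$ for every fixed
$x$.

\emph{Selection of a delay and of nested cells.} Fix a large $n_0>n_1$, and
start with $s_{n_0}=-a_{n_0}$ and the cell $C_{n_0-1}=[0,\ell_{n_0-1}]^d$.
Suppose that $s_n$ and $C_{n-1}$ have been chosen. A \emph{candidate} at stage
$n$ consists of a cell of level $n$ in the core of $C_{n-1}$, with label $j$
say, and a delay
\[
s_n+2i\ell_n,\qquad0\leq i<\lfloor\theta K^n/2\rfloor.
\]
It \emph{succeeds} if the event of Lemma \ref{lmapulse}, with this delay as
$s_0$, occurs for each of the $k_n$ trains of $\varrho_{n,j}$. Success is
determined by the increments of $(W,\tilde W)$ within the intervals
\[
s_n+a_n+pP_n+j\ell_{n-1}+2i\ell_n+[0,2\ell_n],\qquad0\leq p<\nu_n.
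\]
For distinct $(p,j,i)$ these intervals have disjoint interiors, and they all lie
in $[s_n+a_n,s_n+a_{n+1}]$. If some candidate succeeds, take the first in a
fixed order, and call its cell $C_n$, its label $j_n^*$ and its delay $s_{n+1}$.
Note that
\[
[s_{n+1},s_{n+1}+\theta\ell_n]\subset[s_n,s_n+\theta\ell_{n-1}].
\]

The choices before stage $n$ have finitely many possible outcomes. Each outcome
is an event determined by the noise up to the corresponding time $s_n+a_n$.
Given the outcome, the candidates therefore succeed independently, each with
probability at least $K^{-\gamma k_n}$. There are at least $cK^{(N-1)n}$ of
them. So the conditional probability that stage $n$ fails is at most
\[
\exp\big(-c'K^{(N-1-m\gamma)n}\big),
\]
where $c,c'>0$ do not depend on $n$ or $n_0$. By (\ref{gamma}) this is summable.
Hence the event $A_{n_0}$ that no stage fails has probability tending to $1$ as
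$n_0\to\infty$.

\emph{The colliding trajectory.} On $A_{n_0}$, let $s=\lim s_n$ and let $\xi_*$
be the common point of the cells $C_n$. It lies in the core of each of them. For
$-s\leq y<0$ put
\[
\tilde M(y)=\int_{-s}^y\sum_{n\geq n_0}\varrho_{n,j_n^*}(u)\,\dd_u\tilde W(u+s).
\]
The sizes of successive trains decrease by the factor $K$. So Lemma
\ref{lmapulse}(i) gives $|\tilde M(y)-\tilde M(a_n)|\leq2\Lambda r_n$ for
$y\geq a_n$. In particular $\tilde M(0-)$ exists, and the path
\[
\xi(y)=\xi_*+\big(\tilde M(y)-\tilde M(0-),0,\dots,0\big)
\]
satisfies, if $n_0$ is large,
\begin{equation}\label{plateau}
|\xi(y)-\xi_*|\leq4\Lambda r_n<\ell_n/8\qquad(y\geq a_n,\ n\geq n_0).
\end{equation}
Let $x_*$ be the point with coordinates $(g,y,\xi)=(r_{n_0},-s,\xi(-s))$. We
claim that $\tau(x_*)\leq s$.

Since $x_*$ depends on the future of the noise, we first give a pathwise
description of the flow. Let $\varrho$ be one of the countably many finite sums
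of functions $\varrho_{n,j}$, and let $U_\varrho$ be the interior of the set
where $\phi=1$ and $\rho(y,\xi)=\varrho(y)$. For a fixed starting point in
$U_\varrho\cap\caW$, as long as the solution exists and has not left
$U_\varrho$, equation (\ref{example}) holds with $y_t=y_0+t$ and
$F=\varrho(y_0+t)$. Its stochastic integrals are then pathwise integrals, which
are continuous in $y_0$. Almost surely this is true for all $\varrho$ and all
rational starting points. It extends to all starting points in
$U_\varrho\cap\caW$, because this set is open and the flow is continuous.

Suppose $\tau(x_*)>s$, and take
$\varrho=\sum_{n_0\leq n'<n}\varrho_{n',j_{n'}^*}$. By (\ref{plateau}) and the
location of the supports of the $\varrho_{n',j}$, the compact set
\[
\{(g,y,\xi(y)):|g|\leq\Lambda r_{n_0},\ -s\leq y\leq a_n\}
\]
is contained in $U_\varrho$. Apply Lemma \ref{lmapulse}(ii) to the successive
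trains. It shows that up to time $s+a_n$ the trajectory of $x_*$ remains in this
compact set as long as it has not left $U_\varrho$. It therefore cannot leave
$U_\varrho$ by that time, and at time $s+a_n$ it has $g\leq r_n$. Letting
$n\to\infty$ gives $g=0$ at time $s$, a contradiction.

Thus $\inf_x\tau(x)\leq s\leq|a_{n_0}|+\ell_{n_0-1}$ almost surely on $A_{n_0}$.
Letting $n_0\to\infty$ completes the proof.
\end{proof}

\subsection{Strong completeness for $\beta>N-2$}\label{secpos}

Fix an equation in $\caC(N,\beta)$ with $N\geq4$ and $\beta>N-2$, and a time
horizon $t_0$. We write $b$ for its drift and $\caL$ for its generator.
Constants $C$ may depend on the equation, on $t_0$, and on the exponents,
compact sets of initial data and localization parameter $\eta$ in use.

We first remove the regular part of the repulsion. Let $\omega$ be a smooth even
function with values in $[0,1]$, supported in $(-\eps_0,\eps_0)$ and equal to
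$1$ on $[-\eps_0/2,\eps_0/2]$. Put
$e_{kl}=\frac12\omega(x_k-x_l)(c_{kl}+c_{lk})$. By (\ref{sym}), $c_{kl}-c_{lk}$
vanishes on $\{x_k=x_l\}$. Its quotient by $x_k-x_l$ is an average of first
derivatives, and is thus Lipschitz. Therefore
\begin{equation}\label{drift}
b_k=V_k+\sum_{l\neq k}\frac{e_{kl}}{x_k-x_l}
\end{equation}
with $V$ Lipschitz. Both $e$ and $V$ have the symmetry (\ref{sym}). The function
$e_{kl}=e_{lk}$ is nonnegative on $\bbR^N$ and has a Lipschitz gradient.
Taylor's formula then gives $|\nabla e_{kl}|\leq C\sqrt{e_{kl}}$, so
$\sqrt{e_{kl}}$ is Lipschitz.

For a closed cube $Q\subset\caW$ let $\tau_Q=\min_Q\tau$. If $t<\tau_Q$, then
$X_t$ is continuous and injective on $Q$, so it maps the interior of $Q$ to an
open set. A nonconstant linear function has no minimum on an open set. Hence, for
$k<l$,
\begin{equation}\label{minprinciple}
\min_{x\in Q}\big(X_t(x)_l-X_t(x)_k\big)
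=\min_{x\in\partial Q}\big(X_t(x)_l-X_t(x)_k\big)\qquad(t<\tau_Q).
\end{equation}

\begin{lma}\label{lmaholder}
For $p\geq2$ and $x,x'\in\caW$,
\begin{equation}\label{lip}
\bbE\sup_{t<t_0\wedge\tau(x)\wedge\tau(x')}|X_t(x)-X_t(x')|^p\leq C|x-x'|^p.
\end{equation}
For every $\alpha<1$, the maps $X_t$, $t<t_0\wedge\tau_Q$, are almost surely
uniformly bounded and uniformly $\alpha$-H\"older on $Q$.
\end{lma}

\begin{proof}
For $g,g'>0$ and $e,e'\geq0$,
\[
(g-g')\Big(\frac eg-\frac{e'}{g'}\Big)=e+e'-e\frac{g'}g-e'\frac g{g'}
\leq(\sqrt e-\sqrt{e'})^2.
\]
Summing over pairs in (\ref{drift}) gives
$\langle x-x',b(x)-b(x')\rangle\leq C|x-x'|^2$. Also
$\langle x,b(x)\rangle=\langle x,V(x)\rangle+\sum_{k<l}e_{kl}(x)
\leq C(1+|x|^2)$. It\^o's formula and the Burkholder--Davis--Gundy and Gronwall
inequalities now yield (\ref{lip}), as well as
$\bbE\sup_{t<t_0\wedge\tau(x)}|X_t(x)|^2<\infty$. Apply Kolmogorov's criterion
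in the variable $x$ to the paths stopped at $t_0\wedge\min_Q\tau_R$. The
resulting moment bounds on the H\"older constant do not depend on $R$, and
$\min_Q\tau_R\uparrow\tau_Q$.
\end{proof}

Next we exclude clusters of three or more particles. For $3\leq J\leq N+1$ and
$0<\eta\leq\eps_0$ define the bounded, open, convex set
\[
G_{J,\eta}=\{x\in\caW:|x|<1/\eta,\ x_{k+J-1}-x_k>\eta
\text{ for }1\leq k\leq N-J+1\}.
\]

\begin{lma}\label{lmacluster}
Almost surely there is $\eta>0$ such that $X_t(Q)\subset G_{3,\eta}$ for all
$t<t_0\wedge\tau_Q$.
\end{lma}

\begin{proof}
We prove the statement for $G_{J,\eta}$ by downward induction on $J$. For
$J=N+1$ it is contained in Lemma \ref{lmaholder}. Assume it for $J+1$, where
$J\geq3$. Let $I$ be a block of $J$ consecutive indices, let $\bar x$ be the
mean of $(x_i)_{i\in I}$, and put
\[
S=\sum_{i\in I}(x_i-\bar x)^2,\qquad
A=\frac1S\sum_{i\in I}(x_i-\bar x)^2D_i^2.
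\]
Fix $\eta$, and consider $x\in G_{J+1,\eta}$ with $S\leq\eta^2/8$. The block
then has diameter at most $\eta/2$, and all other particles are at distance more
than $\eta/2$ from it. By symmetry, the external drifts
$V_i+\sum_{l\notin I}e_{il}/(x_i-x_l)$, $i\in I$, differ from each other by
$O(\sqrt S)$. Therefore
\[
\caL S\geq\Big(1-\frac1J\Big)\sum_{i\in I}D_i^2
+2\sum_{i,j\in I,\ i<j}e_{ij}-CS.
\]
Since $(x_i-\bar x)^2\leq(1-1/J)S$, the first term is at least $A$. For the same
reason, if $D_k^2\geq D_l^2$ are the two largest of the $D_i^2$, $i\in I$, then
by (\ref{rep})
\[
A\leq\Big(1-\frac1J\Big)D_k^2+\frac1JD_l^2
\leq\Big(1-\frac1J\Big)\frac{4e_{kl}}\beta.
\]
By symmetry again, the numbers $\sqrt{e_{ij}}$, $i,j\in I$, differ by
$O(\sqrt S)$. So for every $\eps>0$,
\[
\caL S\geq\big(1+(1-\eps)\beta J^2/4\big)A-C_\eps S.
\]
We have $\beta J^2/4>9(N-2)/4>N$, so we can choose $q>N-1$ and $\eps$ with
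$q+1\leq(1-\eps)\beta J^2/4$. Then
\[
\caL S^{-q/2}=-\frac q2S^{-q/2-1}\big(\caL S-(q+2)A\big)\leq CS^{-q/2}.
\]
Let $f$ be $S^{-q/2}$ times a smooth nonnegative cutoff in $S$, equal to $1$
near $0$ and vanishing for $S\geq\eta^2/8$. As $\caL S$ and $A$ are bounded for
$S\leq\eta^2/8$, we get $\caL f\leq C(1+f)$ on $G_{J+1,\eta}$. By optional
stopping, uniformly in $x\in Q$, the probability that $\sqrt{S(X_t(x))}\leq r$
before time $t_0$ and before the exit from $G_{J+1,\eta}$ is at most $Cr^q$.

Choose $(N-1)/q<\alpha'<\alpha<1$. Apply this bound with $r=2^{-n\alpha'}$ to
the $O(2^{n(N-1)})$ points of a $2^{-n}$-net of $\partial Q$. The resulting
probabilities are summable in $n$, for each rational $\eta$. By the
Borel--Cantelli lemma and the induction hypothesis, almost surely for large $n$
we have $\sqrt{S(X_t(x))}>2^{-n\alpha'}$ at all net points and for all
$t<t_0\wedge\tau_Q$. The $\alpha$-H\"older bound of Lemma \ref{lmaholder} then
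bounds the diameter of the block away from zero on $\partial Q$. By
(\ref{minprinciple}) the same bound holds on $Q$.
\end{proof}

It remains to treat isolated pairs. Fix $\eta$ and write $G=G_{3,\eta}$. Let
$\zeta(x)$ be the minimum of $\tau(x)$ and the exit time from $G$, with
$\zeta(x)=0$ for $x\notin G$. Put
\[
g_k=x_{k+1}-x_k,\qquad\kappa_k=2e_{k,k+1},\qquad\sigma_k=(-D_k,D_{k+1}).
\]
On the convex set $G\cap\{g_k\leq\eta/2\}$, all other particles are at distance
more than $\eta/2$ from the pair. By (\ref{rep}), (\ref{drift}) and symmetry, we
have there
\begin{equation}\label{pair}
b_{k+1}-b_k=\frac{\kappa_k}{g_k}+u_k,\qquad|u_k|\leq Cg_k,\qquad
|\sigma_k|^2\leq\frac2\beta\kappa_k,
\end{equation}
with $u_k$ Lipschitz. Let $\psi$ be smooth and nondecreasing on $(0,\infty)$,
with $\psi(g)=g$ for $g\leq\eta/4$ and $\psi$ constant for $g\geq\eta/2$.

The following estimate supplies the exponent $\beta+1$. It needs no ellipticity,
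because we average over the initial condition.

\begin{lma}\label{lmaocc}
For $0<p<\beta+1$, every $k$, and compact $\caK\subset\caW$,
\[
\sup_{t\leq t_0}\int_\caK
\bbE\big[g_k(X_t(x))^{-p};\,t<\zeta(x)\big]\,\dd x<\infty.
\]
\end{lma}

\begin{proof}
Choose $1<q<\beta$ and $p'$ with $p<p'<q+1$, and put $f=\prod_l\psi(g_l)^q$. Let
$L$ be a Lipschitz constant for the $D_i$. From (\ref{drift}) and
$|\nabla e_{ij}|\leq C\sqrt{e_{ij}}$ we obtain, almost everywhere on $G$,
\[
-\operatorname{div}b\leq\Xi:=C+\sum_l
\Big(\frac{\kappa_l}{g_l^2}+C\frac{\sqrt{\kappa_l}}{g_l}\Big).
\]
At a point of $G$, the pairs with $g_l\leq\eta/2$ are disjoint. So (\ref{pair})
gives
\begin{equation}\label{supersol}
\begin{split}
&\frac1f\Big(\sum_i\big(\tfrac12D_i^2\partial_i^2f+L|D_i||\partial_if|\big)
-b\cdot\nabla f\Big)+\Xi\\
&\qquad\leq C+\sum_{l:\,g_l<\eta/4}\Big(-(q-1)\Big(1-\frac q\beta\Big)
\frac{\kappa_l}{g_l^2}+C\frac{\sqrt{\kappa_l}}{g_l}\Big)\leq C_1.
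\end{split}
\end{equation}

Take open sets $O\Subset O'\Subset G$. Cut off $D$ and $b$ outside a
neighbourhood of $\overline{O'}$ and mollify, obtaining smooth compactly
supported coefficients $\hat D,\hat b$. Let $\hat\bbP_x$ be the law of the
diffusion with these coefficients. Let $\tilde\bbP_x$ be the law of the
diffusion with generator
\[
\tilde\caL=\frac12\sum_i\partial_i(\hat D_i^2\partial_i)+\hat b\cdot\nabla.
\]
On $O'$ we have $|\partial_i\hat D_i|\leq L$. Since $\Xi$ is continuous, we also
have $-\operatorname{div}\hat b\leq\Xi+o(1)$ uniformly on $O'$ as the
mollification is removed. For a sufficiently fine mollification,
(\ref{supersol}) therefore gives $\tilde\caL^*f\leq(C_1+1)f$ on $O'$, where
$\tilde\caL^*$ is the adjoint with respect to Lebesgue measure.

Extend $f|_{O'}$ to a smooth positive function $\tilde f$ on $\bbR^N$. Choose a
nonnegative $w\in C_c^\infty(\bbR^N)$, vanishing on $O$, so large off $O'$ that
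$(\tilde\caL^*-w)\tilde f\leq(C_1+1)\tilde f$ everywhere. For nonnegative
$h\in C_c^\infty(O)$, the function
\[
U(t,x)=\tilde\bbE_x\Big[h(X_t)\exp\Big(-\int_0^tw(X_{t'})\,\dd t'\Big)\Big]
\]
is smooth, is supported in a fixed compact set in $x$, and solves
$\partial_tU=(\tilde\caL-w)U$. Integration by parts gives
$\frac{\dd}{\dd t}\int U\tilde f\leq(C_1+1)\int U\tilde f$. Write $\zeta_O$ for
the exit time from $O$, and let $h$ increase to $g_k^{-p'}1_O$. We obtain
\begin{equation}\label{tildebound}
\int_Of(x)\,\tilde\bbE_x\big[g_k(X_t)^{-p'};\,t<\zeta_O\big]\dd x
\leq e^{(C_1+1)t}\int_Gfg_k^{-p'}\,\dd x.
\end{equation}
The last integral is finite because $p'<q+1$.

The drifts of the two diffusions differ by $\hat D_i\,\partial_i\hat D_i$ in the
$i$-th coordinate. By Girsanov's theorem, up to time $t\wedge\zeta_O$ the
density of $\hat\bbP_x$ with respect to $\tilde\bbP_x$ is given by an
exponential martingale with integrands $-\partial_i\hat D_i$. These are bounded
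by $L$, so each moment of the density is bounded independently of $O$ and of the
mollification. By H\"older's inequality,
\[
\hat\bbE_x\big[g_k(X_t)^{-p};\,t<\zeta_O\big]
\leq C\big(1+\tilde\bbE_x\big[g_k(X_t)^{-p'};\,t<\zeta_O\big]\big).
\]
Integrate this over $\caK\cap O$, using (\ref{tildebound}) and $\inf_\caK f>0$.
As the mollification is removed, the solutions converge in probability,
uniformly on $[0,t_0]$, to those of the cut-off equation. Since $O$ is open,
Fatou's lemma transfers the bound to (\ref{sde}). Finally let $O\uparrow G$.
\end{proof}

Since $\beta>2$, we have $\beta+1<2\beta-1$. We may thus fix $p$ with
\begin{equation}\label{choicep}
N-1<p<\beta+1<2\beta-1.
\end{equation}

\begin{lma}\label{lmatwo}
Let $\caK\subset\caW$ be compact. There are $\eps>0$ and $H\in L^1(\caK)$ such
that for all $k$, all $x,x'\in\caK$ and $0<r\leq\eps$,
\[
\bbP\Big(\sup_{t<t_0\wedge\zeta(x)\wedge\zeta(x')}
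\Big|\log\frac{\psi(g_k(X_t(x)))}{\psi(g_k(X_t(x')))}\Big|>r\Big)
\leq H(x)\frac{|x-x'|^p}{r^p}.
\]
\end{lma}

\begin{proof}
We drop the index $k$, and mark quantities evaluated at $X_t(x')$ by a prime.
Write $\dd\log\psi(g)=\Sigma\cdot\dd(B_k,B_{k+1})+\Phi\,\dd t$. The functions
$\Sigma,\Phi$ are Lipschitz on $G\cap\{g\geq\eta/8\}$. For $g\leq\eta/4$,
\begin{equation}\label{loggap}
\Sigma=\frac\sigma g,\qquad\Phi=\frac\mu{g^2}+\frac ug,\qquad
\mu=\kappa-\frac{|\sigma|^2}2\geq\Big(1-\frac1\beta\Big)\kappa.
\end{equation}
Put $Y=\log\psi(g)-\log\psi(g')$ and $Z=|X-X'|/\psi(g)$. We claim that, for a
sufficiently small $\eps\leq\log2$,
\begin{equation}\label{driftY}
Y(\Phi-\Phi')+\frac{p-1}2|\Sigma-\Sigma'|^2\leq C(Y^2+Z^2)
\qquad\text{if }|Y|\leq\eps.
\end{equation}
If one of the gaps exceeds $\eta/4$, both are at least $\eta/8$, and the claim
follows from the Lipschitz property. Otherwise $g'=ge^{-Y}$. Put
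$\lambda=\sqrt\kappa/g$. The functions $\sigma$, $\sqrt\kappa$ and $u$ are
Lipschitz, so (\ref{pair}) and (\ref{loggap}) give
\[
\Sigma-\Sigma'=(1-e^Y)\frac\sigma g+O(Z),\qquad
\Phi-\Phi'=(1-e^{2Y})\frac\mu{g^2}+O(\lambda Z+Z^2+Z).
\]
The left side of (\ref{driftY}) is therefore at most
\[
\Big(\frac{p+1-2\beta}\beta+C\eps\Big)Y^2\lambda^2
+C\big(|Y|\lambda Z+Z^2+|Y|Z\big).
\]
By (\ref{choicep}) the first coefficient is negative for small $\eps$. Young's
inequality absorbs the term $|Y|\lambda Z$, and (\ref{driftY}) follows.

While $|Y|\leq\eps$, the drift of $|Y|^p$ is thus at most
$C|Y|^{p-2}(Y^2+Z^2)\leq C(|Y|^p+Z^p)$. Stop as soon as $|Y|\geq r$, localize,
and apply Gronwall's lemma. The probability in question is then at most
\[
Cr^{-p}\Big(|Y_0|^p
+\bbE\int_0^{t_0\wedge\zeta(x)\wedge\zeta(x')}Z_t^p\,\dd t\Big).
\]
On $\caK$ we have $|Y_0|\leq C|x-x'|$. Choose $p<p'<\beta+1$. H\"older's
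inequality and (\ref{lip}) now give the assertion with
\[
H(x)=C\Big(1+\sum_k\int_0^{t_0}
\bbE\big[g_k(X_t(x))^{-p'};\,t<\zeta(x)\big]\dd t\Big),
\]
which is integrable by Lemma \ref{lmaocc}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(b)]
Let $Q_0\subset\caW$ be a closed cube, and let $z$ range over a ball about $0$
so small that all the cubes $Q_0+z$ lie in a compact set $\caK\subset\caW$. Let
$\Gamma_n$ be the dyadic grid of level $n$ on $\partial Q_0$. It has
$O(2^{n(N-1)})$ points. Assign to each of them a parent in $\Gamma_{n-1}$ at
distance $O(2^{-n})$. Since $p>N-1$,
\[
\int\sum_{n\geq1}n^{2p}2^{-np}\sum_{x\in\Gamma_n}H(x+z)\,\dd z
\leq C\|H\|_1\sum_{n\geq1}n^{2p}2^{n(N-1-p)}<\infty.
\]
So for almost every $z$ the integrand is finite, simultaneously for all rational
$\eta$ and all integers $t_0$. Fix such a $z$, and put $Q=Q_0+z$.

Apply Lemma \ref{lmatwo} with $r=\eps n^{-2}$ to each point of $\Gamma_n+z$ and
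its parent, and use the Borel--Cantelli lemma for each rational $\eta$. By Lemma
\ref{lmacluster}, almost surely some rational $\eta$ satisfies
$\zeta\geq t_0\wedge\tau_Q$ on all of $Q$. For this $\eta$ there is thus a
random $n_0$ with the following property: for all $n>n_0$, all $k$ and all
$t<t_0\wedge\tau_Q$, the values of $\log\psi(g_k(X_t(\cdot)))$ at a point of
$\Gamma_n+z$ and at its parent differ by at most $\eps n^{-2}$. Summing along
chains of parents and using continuity, we get for these $t$
\[
\min_{x\in\partial Q}\log\psi(g_k(X_t(x)))
\geq\min_{x\in\Gamma_{n_0}+z}\log\psi(g_k(X_t(x)))-2\eps.
\]
By (\ref{pair}) and (\ref{loggap}), $\Phi$ is bounded below on $G$. For each of
the countably many grid points, $C(1+t)-\log\psi(g_k(X_t(x)))$ is therefore a
nonnegative local supermartingale up to $\zeta(x)$, and is almost surely
bounded. Hence the right side above is bounded below uniformly in
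$t<t_0\wedge\tau_Q$.

By (\ref{minprinciple}) and Lemma \ref{lmaholder}, all the sets $X_t(Q)$,
$t<t_0\wedge\tau_Q$, now lie in one compact subset of $\caW$. This is impossible
if $\tau_Q\leq t_0$, since some $x\in Q$ has $\tau(x)=\tau_Q$. Thus
$\tau_Q=\infty$ almost surely. As $z$ can be taken arbitrarily small, countably
many such cubes $Q$ cover $\caW$.
\end{proof}

\subsection{The DMPK flow}\label{secdmpk}

The examples of subsection \ref{secex} rely on noise that acts differently on
nearby configurations. For the DMPK equation, a change of variables makes the
noise additive.

\begin{proof}[Proof of Theorem \ref{thmdmpk}]
Put $T_k=\cosh^{-2}x_k$ with $x_1>\dots>x_N>0$. It\^o's formula turns
(\ref{dmpk}) into
\[
\dd x=-\gamma_N^{-1/2}\,\dd B
+\gamma_N^{-1}\sum_{\alpha\in R_+}k_\alpha\,\alpha
\coth\langle\alpha,x\rangle\,\dd t.
\]
Here $R_+$ consists of the roots $\mathbf e_k\pm\mathbf e_l$, $k<l$, with
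$k_\alpha=\beta/2$, and the roots $2\mathbf e_k$, with $k_\alpha=1/2$. By
continuity, the maximal flow satisfies this equation pathwise for all initial
data.

Use as coordinates the numbers $g_\alpha=\langle\alpha,x\rangle>0$, where
$\alpha$ runs through the simple roots $\mathbf e_k-\mathbf e_{k+1}$ and
$2\mathbf e_N$. The reflection in a simple root $\alpha$ permutes
$R_+\setminus\{\alpha\}$ and preserves the weights. Pairing each root with its
image, we find that $\gamma_N$ times the drift of $g_\alpha$ equals
\[
k_\alpha|\alpha|^2\coth g_\alpha
+\sum_{\alpha'\in R_+:\ \langle\alpha,\alpha'\rangle<0}
k_{\alpha'}\langle\alpha,\alpha'\rangle
\Big(\coth\langle\alpha',x\rangle
-\coth\big(\langle\alpha',x\rangle+n_{\alpha'}g_\alpha\big)\Big),
\]
where $n_{\alpha'}=-2\langle\alpha,\alpha'\rangle/|\alpha|^2>0$. Each
$\langle\alpha',x\rangle$ is a nonnegative combination of the coordinates, and
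$\coth$ is convex on $(0,\infty)$. So the drift of each coordinate is
nondecreasing in all the others.

After subtracting the common noise, Kamke's comparison theorem for cooperative
differential equations shows that the flow preserves the coordinatewise order of
$(g_\alpha)$. Every initial condition lies between two with positive rational
coordinates. By \cite[Theorem 2]{butz}, the solutions from all these rational
points almost surely exist for all times. Every other solution is then confined
to a compact subset of the chamber on each bounded time interval, so its
lifetime is infinite.
\end{proof}

\end{document}
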